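# A Trichotomy for the Expressive Power of Invariant Attention at a Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant attention compares two tokens after aligning them over a transformation group. We determine how the choice of group limits the attention patterns that can be expressed at one bandwidth. The task is to re-encode finitely many tokens, compared modulo a finite group of order at most $m$, as features compared modulo a given matrix group $\mathbb T$. Pairs separated at a prescribed radius must stay separated, and the loss is the Lipschitz constant of the encoder. When all orthogonal representations of $\mathbb T$ are allowed, continuous or not, the optimal worst-case loss is of order $(\log m)^{1/2}$ if $\mathbb T$ is finite, of order $(\log m)^{1/4}$ if $\mathbb T$ is infinite and virtually solvable, and equal to $1$ otherwise. For planar translations, rigid motions and similarities, the order $(\log m)^{1/4}$ is attained by multichannel images.

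## A THE INVARIANT KERNEL AND THE MAIN RESULTS

For a group $\mathbb T$ acting orthogonally on a real Hilbert space, write

$$d_{\mathbb T}(x,z)=\inf_{\tau\in\mathbb T}\|\tau x-z\|,\qquad \kappa^{\max}_{\mathbb T}(x,z)=e^{-\beta d_{\mathbb T}(x,z)^2}.\tag{A.1}$$

This kernel supplies the weights of invariant attention [1]. The theory in [1] concerns images under $\mathrm{SE}(2)$, and its authors expect it to extend to similarity, affine and perspective maps. We ask a prior question: what does the choice of group change? In particular, can a layer that aligns only by rigid motions stand in for a layer with another invariance, if it is given suitable features?

**Definition A.1 (Loss)** *Let $X$ be a finite set of tokens at positive $d_\Gamma$-distance from one another, and let $r>0$. An encoder $\Phi$ from $X$ into an orthogonal representation of $\mathbb T$ has loss at most $L$ at radius $r$ if, for all $x,z\in X$,*

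$$d_{\mathbb T}(\Phi x,\Phi z)\le L\,d_\Gamma(x,z),\qquad d_\Gamma(x,z)\ge r\ \Longrightarrow\ d_{\mathbb T}(\Phi x,\Phi z)\ge r.\tag{A.2}$$

Thus kernel values below $e^{-\beta r^2}$ stay below that level. Clusters of diameter $\varepsilon$ and separation $r$ become clusters of diameter at most $L\varepsilon$ and separation at least $r$.

Let $\Lambda_{\mathbb T}(m)\ge1$ be the infimum of those $L$ for which such an encoder exists for every group $\Gamma$ of order at most $m$, every orthogonal representation of $\Gamma$, and every $X$ and $r$. A group is *virtually solvable* if it has a solvable subgroup of finite index.

**Theorem A.2 (Trichotomy)** *Let $\mathbb T$ be any subgroup of some $\mathrm{GL}_n(\mathbb C)$. For $m\ge2$, with constants depending only on $\mathbb T$,*

1. *if $\mathbb T$ is finite, then $\Lambda_{\mathbb T}(m)\asymp(\log m)^{1/2}$;*
2. *if $\mathbb T$ is infinite and virtually solvable, then $\Lambda_{\mathbb T}(m)\asymp(\log m)^{1/4}$;*
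3. *if $\mathbb T$ is not virtually solvable, then $\Lambda_{\mathbb T}(m)=1$.*

**Theorem A.3 (Images)** *Let $\mathbb T$ be the group of planar translations, rigid motions or similarities. Require $\Phi$ to take values in smooth, compactly supported images with finitely many channels, under the action (B.1). The optimal worst-case loss is still of order $(\log m)^{1/4}$.*

Translation invariance therefore improves quadratically on having no invariance, whatever the group $\Gamma$. Adding planar rotations and scalings improves the worst case by at most a constant factor.

## B OVERVIEW OF THEORETICAL ANALYSIS

**Images.** An image with $k$ channels is an element of $L^2(\mathbb R^2;\mathbb R^k)$. Transformations act isometrically by

$$[\tau v](u)=|\det D\tau^{-1}(u)|^{1/2}\,v(\tau^{-1}u).\tag{B.1}$$

**Scope.** The encoder and its number of channels may depend on $X$ and $r$, and we make no claim about computational cost. The lower bounds also bound bi-Lipschitz distortion, but the upper bounds concern one radius at a time.

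The affine and perspective groups fall under case 3. The representation used in that case is induced from a free subgroup and need not be continuous. For these two groups acting on images, we prove only the upper bound $O((\log m)^{1/4})$.

**Earlier Work.** Embeddings of orbit spaces into Hilbert space, the case of trivial $\mathbb T$, are studied in [2, 3, 4]. The lower bound in case 1 is essentially due to Khot and Naor [5], and we claim no novelty for that case. Case 3 is a short consequence of the Tits alternative.

For non-Hilbertian targets, Zolotov [6] showed that quotients by arbitrary finite groups and quadratic Wasserstein spaces contain the same finite metric spaces, up to arbitrarily small error. Andoni, Naor and Neiman [7] showed that a Wasserstein space almost isometrically contains the square root of every finite metric. Neither result fixes the target group. Our contribution is case 2, in both directions.

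**The Upper Bound.** Adding Gaussian noise shows that every path between two far tokens passes through about $\sqrt{\log m}$ nearly disjoint distributions. A group of sign changes makes each of them contribute an orthogonal unit displacement. This gains a factor $(\log m)^{1/4}$ over the Hilbert embedding. The construction in [7] also turns a path length into a squared distance.

**The Lower Bound.** We use unlabeled collections of a bounded number of objects, each built from a quotient of the cube by a code, as in [5]. One object moves forward while another moves backward. Following this motion requires telling the two apart consistently, and alignments from a solvable group cannot do so. The encoded path is then diffusive.

The proof combines a Gilbert–Varshamov argument for quasi-cyclic codes [8], quasirandomness [9], the normalized rank-one lifting familiar from phase retrieval, and a variance estimate in the spirit of [10].

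**Standard Facts.** Besides Kronecker's and Weyl's theorems on irrational rotations, we use the following.

- (F1) If $f$ is 1-Lipschitz and $\xi$ is a standard Gaussian vector, then $f(w+\delta\xi)$ lies within $2\delta$ of any median with probability at least $0.95$ [11].
- (F2) A subgroup of $\mathrm{GL}_n(\mathbb C)$ is virtually solvable or contains a nonabelian free group [12]. If its elements have bounded order, it is finite (Burnside).
- (F3) Let $G$ be countable and virtually solvable, hence amenable. A finite matrix over $\mathbb C[G]$ has norm, in any unitary representation, at most its norm in the left regular representation (Hulanicki; see [13, Appendix G]).
- (F4) For $N\ge6$, every nontrivial irreducible representation of the alternating group $A_N$ has dimension at least $N-1$.

## C PROOF OF THE UPPER BOUNDS

The upper bounds extend to compact groups, with a Gaussian width in place of $\sqrt{\log m}$.

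**Theorem C.1 (Encoding by Sign Changes)** *Let $\Gamma$ be a compact group of orthogonal maps of a finite-dimensional space $V$, and let $X\subset V$ and $r$ be as in Definition A.1. Suppose that $\omega\ge1$ satisfies*

$$\mathbb E\sup_{\gamma\in\Gamma}\Big\langle\xi,\frac{\gamma x-z}{\|\gamma x-z\|}\Big\rangle_+\le\omega\quad\text{for all }x,z\in X\text{ with }d_\Gamma(x,z)\ge r,\tag{C.1}$$

*where $\xi$ is standard Gaussian. Then there are encoders with*

1. *loss at most $200\,\omega$, for the trivial group;*
2. *loss at most $300\sqrt\omega$, for a finite-dimensional representation of some group $\mathbb A=(\mathbb Z/2)^k$.*

**Proof** Rescale so that $r=1$, and set $\delta=1/(200\omega)$. For $w\in V$, let $p_w$ be the density of $\gamma w+\delta\xi$, where $\gamma$ is Haar distributed and independent of $\xi$. By Lemma C.2(a,b), the encoder $x\mapsto2\sqrt{p_x}$ proves the first claim.

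*The graph.* For each pair of tokens, take a segment joining their orbits at minimal distance, and cut it into pieces of length at most $\delta$. This gives a connected graph with edge set $E$, whose vertices are the tokens and the subdivision points.

*The amplitudes.* On the set $\{(u,s):u\in V,\ 0\le s\le2\max_wp_w(u)\}$, which has finite Lebesgue measure, define for each vertex $w$

$$h_w(u,s)=\theta\big(s/p_w(u)\big),\qquad\theta(t)=\min\{1,(t-1)_+\}.\tag{C.2}$$

The function $h_w$ vanishes on $Z_w=\{s\le p_w(u)\}$ and equals $1$ outside a set of measure $2$. The curve $a\mapsto\theta(\cdot/a)$ has speed $\sqrt{7/(3a)}$ in the $L^2(ds)$ metric. Together with Lemma C.2(a), this gives

$$\|h_w-h_{w'}\|\le2\sqrt{7/3}\,\big\|\sqrt{p_w}-\sqrt{p_{w'}}\big\|\le\frac2\delta\,d_\Gamma(w,w').\tag{C.3}$$

*The group.* Adjoin independent uniform signs $(\epsilon_e)_{e\in E}$ to the measure space. For an edge $e=ww'$, let $\chi_e=\epsilon_e$ on $Z_w\cup Z_{w'}$ and $\chi_e=1$ elsewhere. An edge set $c\in\mathbb F_2^E$ acts orthogonally by multiplication with $\chi_c=\prod_{e\in c}\chi_e$.

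Let $\mathbb A$ be the group of edge sets in which every vertex has even degree. Choose a path $c_w$ from a fixed vertex to each $w$, and put $v_w=\chi_{c_w}h_w$. The $\mathbb A$-orbits of these vectors span a finite-dimensional space. For $w\ne w'$,

$$d_{\mathbb A}(v_w,v_{w'})=\min_c\|h_w-\chi_ch_{w'}\|,\tag{C.4}$$

where $c$ ranges over edge sets whose vertices of odd degree are exactly $w$ and $w'$.

*Near pairs.* For an edge $e=ww'$, the product $h_wh_{w'}$ vanishes wherever $\chi_e\ne1$. Hence $\|h_w-\chi_eh_{w'}\|=\|h_w-h_{w'}\|$. Summing (C.3) along a subdivided segment gives

$$d_{\mathbb A}(v_x,v_z)\le\frac2\delta\,d_\Gamma(x,z)\qquad(x,z\in X).\tag{C.5}$$

*Far pairs.* Let $d_\Gamma(x,z)\ge1$. Every edge set $c$ admissible for $x,z$ in (C.4) contains a path from $x$ to $z$. By Lemma C.2(c), the union of the sets $Z_w$ along this path has measure at least $1/(48\delta)$.

At each point of this union, $\chi_c$ is a nonempty product of independent signs. There, $\mathbb E_\epsilon(h_x-\chi_ch_z)^2=h_x^2+h_z^2$. Therefore

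$$d_{\mathbb A}(v_x,v_z)^2\ge\frac1{48\delta}-2\ge\frac1{96\delta}.\tag{C.6}$$

The encoder $x\mapsto\sqrt{96\delta}\,v_x$ has loss at most $2\sqrt{96/\delta}\le300\sqrt\omega$. ■

### C.1 Smoothed Orbits Along a Path

**Lemma C.2** *In the setting above:*

*(a) For all $w,w'\in V$, we have $\|\sqrt{p_w}-\sqrt{p_{w'}}\|\le d_\Gamma(w,w')/(2\delta)$.*

*(b) If $x,z\in X$ and $d_\Gamma(x,z)\ge1$, then $\|\sqrt{p_x}-\sqrt{p_z}\|\ge1/2$.*

*(c) For such $x,z$, every sequence $x=w_0,\dots,w_t=z$ with $d_\Gamma(w_i,w_{i+1})\le\delta$ satisfies $\int\max_ip_{w_i}\ge1/(48\delta)$.*

**Proof** Align $w$ with $w'$. The square roots of the Gaussian densities centered at these points have squared distance $2(1-e^{-\|w-w'\|^2/(8\delta^2)})$. Averaging the densities over $\Gamma$ cannot increase this, since $(\sqrt a-\sqrt b)^2$ is jointly convex. This proves (a).

Let $B=\{u:d_\Gamma(u,x)\le d_\Gamma(u,z)\}$ and $f(u)=\operatorname{dist}(u,B)$. The function $f$ is invariant and 1-Lipschitz. Put $n_\gamma=(\gamma x-z)/\|\gamma x-z\|$. Each $u\in B$ is at least as close to some $\gamma x$ as to $z$, so $\langle u-z,n_\gamma\rangle\ge1/2$ for that $\gamma$. Consequently,

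$$f(z+\delta\xi)\ge\tfrac12-\delta\sup_\gamma\langle\xi,n_\gamma\rangle.\tag{C.7}$$

By (C.1) and Markov's inequality, $f(z+\delta\xi)>1/4$ with probability at least $49/50$.

Similarly, $x+\delta\xi\notin B$ forces $\delta\langle\xi,(\gamma z-x)/\|\gamma z-x\|\rangle>1/2$ for some $\gamma$. Hence $f(x+\delta\xi)=0$ with probability at least $49/50$. The total variation distance between $p_x$ and $p_z$ thus exceeds $1/2$. It is at most $\|\sqrt{p_x}-\sqrt{p_z}\|$, which proves (b).

Let $M(w)$ be the smallest median of $f(w+\delta\xi)$. Then $M$ is 1-Lipschitz for $d_\Gamma$, with $M(x)=0$ and $M(z)\ge1/4$. For each integer $j$ with $0\le6j\delta\le1/4$, take the first $w_i$ with $M(w_i)\ge6j\delta$. It satisfies $M(w_i)<(6j+1)\delta$. By (F1), its density gives mass at least $1/2$ to the set

$$\{u:(6j-2)\delta\le f(u)<(6j+3)\delta\}.$$

These sets are disjoint, and there are at least $1/(24\delta)$ of them. This proves (c). ■

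### C.2 From Sign Changes to Translations

**Lemma C.3** *Suppose that $x\mapsto v_x$ is a finite-dimensional encoder for $\mathbb A=(\mathbb Z/2)^k$ with loss at most $L$, and let $L'>L$. There is an encoder for $\mathbb T$ with loss at most $L'$ in each of the following settings:*

*(a) smooth, compactly supported multichannel images, when $\mathbb T$ is a group of perspective maps containing the translations;*

*(b) a multiple of the left regular representation, when $\mathbb T$ has elements of infinite or arbitrarily large order.*

**Proof** Append to every $v_x$ the same large coordinate, fixed by $\mathbb A$. Distances are unchanged, and now $m_{xz}=\max_{b\in\mathbb A}\langle bv_x,v_z\rangle\ge0$.

Choose rationally independent numbers $1,\alpha_1,\dots,\alpha_k$, and define

$$a(j)=\big(\lfloor2j\alpha_i\rfloor\bmod2\big)_{i\le k}\in\mathbb A.\tag{C.8}$$

For any $J$ there are a measure-preserving $\tau_0\in\mathbb T$ and disjoint sets $\Omega_j=\tau_0^j\Omega_0$, $0\le j<J$, of measure one. In (a) these are adjacent unit squares, and in (b) they are singletons. Let $\Phi x$ equal $J^{-1/2}a(j)v_x$ on $\Omega_j$ and vanish elsewhere. Then $\|\Phi x\|=\|v_x\|$.

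Let $e=J^{-1/2}\mathbf 1_{\bigcup_j\Omega_j}$. A pointwise comparison gives, for every $\tau\in\mathbb T$,

$$\langle\tau\Phi x,\Phi z\rangle\le m_{xz}\langle\tau e,e\rangle\le m_{xz}.\tag{C.9}$$

Hence $d_{\mathbb T}(\Phi x,\Phi z)\ge d_{\mathbb A}(v_x,v_z)$.

Conversely, fix $b\in\mathbb A$ and $\eta>0$. Kronecker's theorem gives an integer $t\ge1$ such that each $t\alpha_i$ is within $\eta$ of $b_i/2$ modulo one. By Weyl's theorem, $a(j+t)=a(j)+b$ outside a set of indices of upper density at most $4k\eta$. Thus

$$\langle\tau_0^t\Phi x,\Phi z\rangle=\langle bv_x,v_z\rangle+O(k\eta)+o(1)\qquad(J\to\infty).$$

Since $\eta$ is arbitrary, $d_{\mathbb T}(\Phi x,\Phi z)\to d_{\mathbb A}(v_x,v_z)$. As $X$ is finite, a large $J$ gives loss below $L'$. In (a), we finish by approximating in $L^2$ with smooth, compactly supported images and rescaling slightly. ■

## D PROOF OF THE LOWER BOUNDS

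**Theorem D.1 (Obstruction for Solvable Groups)** *Suppose that $\mathbb T$ has a solvable normal subgroup of derived length $\ell$ and finite index $\nu$. There are constants $c,c'>0$, depending only on $\ell$ and $\nu$, with the following property. For every sufficiently large power $q$ of $3$, there are a group $\Gamma$ with $\log|\Gamma|\le c'q^2$ and a token set $X$ such that every encoder for $\mathbb T$ at radius $q/20$ has loss at least $c\sqrt q$. If $\mathbb T$ is trivial, the loss is at least $cq$.*

**The Tokens.** Put $D=q^2$, $N=\max\{6,2\nu+1\}$ and $Q=A_N$. Index the coordinates of $\mathbb F_2^D$ by $\mathbb Z_q\times\{1,\dots,q\}$, and let $S$ shift the first index. Take the $S$-invariant code $C$ of Lemma D.2, and define

$$b(y)=\Big(\tfrac12(-1)^y,\ \frac q{2\pi}\Big)\in\mathbb R^D\oplus\mathbb C.\tag{D.1}$$

Let $\Gamma_0$ be generated by the sign changes prescribed by codewords and by the map $(u,\zeta)\mapsto(Su,e^{2\pi i/q}\zeta)$. It has order $q|C|$. The group $\Gamma=\Gamma_0^N\rtimes Q$ acts on $N$ blocks, and $\log|\Gamma|\le c'q^2$.

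For $y\in\mathcal Y=(\mathbb F_2^D/C)^N$, the $\Gamma$-orbit of $(b(y_1),\dots,b(y_N))$ is well defined. Let $X$ contain one representative of each such orbit, and write $x(y)$ for it. Then $x(sy)=x(y)$ for $s\in Q$. Write $S_i$ for the shift of the $i$-th block.

**The Twisted Walk.** Give $\mathcal Y$ the uniform probability measure. A step $y\to y'$ chooses one of the $ND$ bits uniformly and flips it with probability $1/2$.

A *connection* with values in a group $G$ is a map $g:\mathcal Y^2\to G$ such that

$$g(y,y)=1,\qquad g(y',y)=g(y,y')^{-1},\qquad g(sy,sy')=g(y,y')\quad(s\in Q).\tag{D.2}$$

For a function $\varphi$ from $\mathcal Y$ to an orthogonal or unitary representation of $G$, define

$$R\varphi(y)=\mathbb E\big[g(y,y')\varphi(y')\mid y\big],\qquad\Pi\varphi(y)=\varphi(y)-\frac1{|Q|}\sum_{s\in Q}\varphi(sy),$$

$$\mathcal E(\varphi)=\langle\varphi,(I-R)\varphi\rangle=\tfrac12\mathbb E\|\varphi(y)-g(y,y')\varphi(y')\|^2.\tag{D.3}$$

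The operator $2R-I$ is an average of unitary involutions, so $0\le R\le I$. By (D.2), $R$ commutes with the orthogonal projection $\Pi$.

**Proof Sketch** We alternate a step of the walk with the move $S_1S_2^{-1}$. In about $q/2$ rounds the token travels a distance of order $q$. The encoded velocity changes sign when the first two blocks are exchanged, and Lemma D.4 shows that the walk dissipates any such field. The features therefore travel only $O(L\sqrt q)$, where $L$ is the loss.

**Proof** Let $\Phi$ have loss $L$, and put $F(y)=\Phi(x(y))/L$. Choose a nearly optimal alignment for each unordered pair of distinct tokens, and use the identity for equal tokens. This gives a connection with values in $\mathbb T$ such that

$$\|F(y)-g(y,y')F(y')\|\le2\,d_\Gamma\big(x(y),x(y')\big).\tag{D.4}$$

Define the orthogonal operators $U_i\varphi(y)=g(y,S_iy)\varphi(S_iy)$, and set

$$P=U_1U_2^{-1}R,\qquad F'=U_1F,\qquad a=U_1F-U_2F.$$

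By Lemma D.3(a) and (D.4), $\mathcal E(F)\le1$ and $\|U_iF-F\|\le2$. Hence $\mathcal E(F')^{1/2}\le3$ and $\|a\|\le4$. For $s=(12)(34)\in Q$ we have $a(sy)=-a(y)$, so $\Pi a=a$.

Lemma D.4, applied to the subgroup generated by the values of $g$, gives $\|\Pi\varphi\|^2\le K\mathcal E(\varphi)$ with $K=K(\ell,\nu)$. Since $U_2U_1^{-1}F'=U_2F$, every $\varphi$ satisfies

$$\begin{aligned}\langle F',(I-P)\varphi\rangle&=\langle F',(I-R)\varphi\rangle+\langle Ra,\Pi\varphi\rangle\\&\le K'\,\mathcal E(\varphi)^{1/2}\\&\le K'\big(\|\varphi\|^2-\|P\varphi\|^2\big)^{1/2},\end{aligned}\tag{D.5}$$

where $K'=3+4\sqrt K$. The last line uses $I-R\le I-R^2$.

Let $T=(q-1)/2$ and $\Delta=2\langle F',F'-P^TF'\rangle$. Observe that

$$\|F'\|^2-\|P^TF'\|^2=\Delta-\|F'-P^TF'\|^2\le\Delta.$$

Sum (D.5) over $\varphi=P^tF'$ for $0\le t<T$, and apply Cauchy–Schwarz. This gives $\Delta\le2K'\sqrt{T\Delta}$, and so

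$$\Delta\le4K'^2T.\tag{D.6}$$

We now bound $\Delta$ from below. Let $Y_0$ be uniform, and obtain $Y_{t+1}$ from $Y_t$ by applying $S_1S_2^{-1}$ and then taking a step of the walk. Every $Y_t$ is uniform. Multiplying the alignments along the trajectory gives a random $h\in\mathbb T$ with $P^TF'(Y_0)=\mathbb E[hF'(Y_T)\mid Y_0]$. Therefore

$$\Delta=\mathbb E\|F'(Y_0)-hF'(Y_T)\|^2\ge\mathbb E\,d_{\mathbb T}\big(F(S_1Y_0),F(S_1Y_T)\big)^2.\tag{D.7}$$

Put $\sigma=S_1^TS_2^{-T}$. The states $S_1Y_T$ and $\sigma S_1Y_0$ differ by at most $T$ flips, so their tokens are within $\sqrt T\le q/20$ of each other. By Lemma D.3(b), the tokens $x(S_1Y_0)$ and $x(S_1Y_T)$ are at least $q/20$ apart with probability at least $1/2$. Combining (A.2), (D.6) and (D.7),

$$\tfrac12\Big(\frac q{20L}\Big)^2\le2K'^2q.$$

Thus $L\ge c\sqrt q$.

If $\mathbb T$ is trivial, Lemma D.3(b) and the spectral gap (D.8) give instead

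$$\tfrac12\Big(\frac q{20L}\Big)^2\le\mathbb E\|F(y)-F(\sigma y)\|^2\le4\|F-\mathbb EF\|^2\le400N.$$

Thus $L\ge cq$. ■

### D.1 Geometry of the Tokens

We use the estimate that a Hamming ball of radius $n/100$ in $\mathbb F_2^n$ has at most $2^{0.09n}$ points.

**Lemma D.2** *For every power $q\ge27$ of $3$, there is an $S$-invariant subspace $C\subset\mathbb F_2^D$ of dimension at most $D/3$ such that every nonzero word of $C^\perp$ has weight greater than $D/100$.*

**Proof** Let $C$ be spanned by all shifts of $q/3$ independent uniform words. Consider a nonzero word $w$ whose least period under $S$ is $p$, a power of $3$.

The shifts of $w$ span a space of dimension at least $2p/3$. This is clear for $p=1$. For $p>1$, the minimal polynomial of $S$ on this space divides $t^p-1$ but not $t^{p/3}-1$. The cyclotomic polynomial $(t^p-1)/(t^{p/3}-1)$ is irreducible over $\mathbb F_2$, because $2$ is a primitive root modulo every power of $3$. It therefore divides the minimal polynomial, and its degree is $2p/3$.

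Hence $\mathbb P(w\in C^\perp)\le2^{-2pq/9}$. At most $2^{0.09pq}$ words of period $p$ have weight at most $D/100$. The probability of failure is thus at most $\sum_p2^{-0.13pq}<1$. ■

The characters of $\mathcal Y$ are indexed by words $w\in(C^\perp)^N$, and the walk has eigenvalue $1-|w|/(ND)$ on the character $w$. For the trivial connection, this gives

$$\|\varphi-\mathbb E\varphi\|^2\le100N\,\mathcal E(\varphi).\tag{D.8}$$

**Lemma D.3** *(a) Flipping one bit, or applying one $S_i$, moves $x(y)$ by at most $1$ in $d_\Gamma$. Flipping $t$ bits moves it by at most $\sqrt t$.*

*(b) For large $q$ and uniform $y$, we have $d_\Gamma(x(y),x(\sigma y))\ge q/10$ with probability at least $1/2$.*

**Proof** The claims about flips follow from (D.1). For the shift, the cyclic generator of $\Gamma_0$ carries $b(y)$ to within $\frac q{2\pi}|e^{2\pi i/q}-1|\le1$ of $b(Sy)$.

For (b), lift $y_1,\dots,y_N$ to independent uniform words. Under any alignment, the squared discrepancy in the first block is

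$$\big|S^jy_i+S^Ty_1+c\big|+\frac{q^2}{\pi^2}\sin^2\frac{\pi j}q\tag{D.9}$$

for some $i\le N$, $|j|\le q/2$ and $c\in C$. If $|j|>q/4$, the second term exceeds $q^2/100$.

Suppose that $|j|\le q/4$. Then $S^jy_i+S^Ty_1$ is uniform on a subspace of dimension at least $2D/3$. For $i\ne1$, this subspace is all of $\mathbb F_2^D$. For $i=1$, every cycle of the permutation $S^{T-j}$ has length at least $3$, so $I+S^{T-j}$ has kernel of dimension at most $D/3$.

This word lies within distance $D/100$ of $C$ with probability at most $2^{D/3+0.09D-2D/3}\le2^{-D/5}$. A union bound over at most $Nq$ pairs $(i,j)$ completes the proof. ■

### D.2 Solvable Connections Cannot Label the Blocks

**Lemma D.4** *Let $G$ be a countable group with a solvable normal subgroup of derived length at most $\ell$ and index at most $\nu$. For every connection with values in $G$, every orthogonal or unitary representation, and every $\varphi$,*

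$$\|\Pi\varphi\|^2\le K_\ell\,\mathcal E(\varphi),\qquad K_\ell=100N\nu\cdot18^{\ell+1}.\tag{D.10}$$

**Proof** Complexify the representation if it is real. Since $\mathcal E(\Pi\varphi)\le\mathcal E(\varphi)$, we may assume that $\Pi\varphi=\varphi$. We argue by induction on $\ell$, using the map $\Psi$ of Lemma D.5.

*Base case.* If $\ell=0$, then $|G|\le\nu$. It suffices to treat an irreducible representation, whose dimension is at most $\nu$. Let $W(y)$ be the matrix with rows $\varphi(sy)$, $s\in Q$, and put $\psi(y)=\Psi(W(y))$.

The rows of $W(y)$ sum to zero, and replacing $y$ by $s'y$ permutes them by right multiplication by $s'$. By (D.2), all rows are transported along an edge by the same unitary matrix. Lemma D.5 therefore gives

$$\|\Pi\psi\|^2\ge\frac{|Q|}{2\nu}\|\varphi\|^2,\qquad\mathcal E(\psi)\le9|Q|\,\mathcal E(\varphi),\tag{D.11}$$

where the energy of $\psi$ is taken with the trivial connection. Since $\|\Pi\psi\|\le\|\psi-\mathbb E\psi\|$, the claim follows from (D.8).

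*Inductive step.* Let $A$ be the $(\ell-1)$-st derived subgroup of the solvable normal subgroup. It is abelian and normal in $G$, and the induction hypothesis applies to $G/A$.

Inequality (D.10) is equivalent to $\|R\Pi\|\le1-1/K_\ell$, and $R\Pi$ is the image of a finite matrix over $\mathbb C[G]$. By (F3), it suffices to treat the left regular representation. We may then take $\varphi$ to be a finitely supported scalar function on $\mathcal Y\times G$. For a character $\chi$ of $A$, put

$$\varphi_\chi(y,h)=\sum_{a\in A}\varphi(y,ha)\chi(a).$$

Replacing $h$ by $ha$ multiplies this function by $\overline{\chi(a)}$. Hence the quantities

$$n_\chi=\mathbb E\sum_{hA}|\varphi_\chi(y,h)|^2,\qquad e_\chi=\tfrac12\mathbb E\sum_{hA}\big|\varphi_\chi(y,h)-\varphi_\chi\big(y',g(y,y')^{-1}h\big)\big|^2$$

are well defined. By Plancherel's theorem, their Haar averages over $\chi$ are $\|\varphi\|^2$ and $\mathcal E(\varphi)$.

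Apply $\Psi$ to the column $(\varphi_\chi(sy,h))_{s\in Q}$, whose entries sum to zero. The common phase disappears, so the result $\psi_\chi(y,hA)$ depends on $h$ only through its coset. We regard $\psi_\chi$ as a function on $\mathcal Y$ with values in a multiple of the regular representation of $G/A$.

Lemma D.5, with one column, gives

$$\|\Pi\psi_\chi\|^2\ge\tfrac12|Q|\,n_\chi,\qquad\mathcal E(\psi_\chi)\le9|Q|\,e_\chi,$$

where the energy uses the connection $g$ modulo $A$. The induction hypothesis yields $n_\chi\le18K_{\ell-1}e_\chi$. Averaging over $\chi$ proves (D.10). ■

The proof above relies on the following lemma, in which all norms are Frobenius norms.

**Lemma D.5** *For $W\in\mathbb C^{Q\times k}$, let $\Psi(W)=WW^*/\|W\|$, with $\Psi(0)=0$.*

*(a) The map $\Psi$ is 3-Lipschitz, and $\Psi(WU)=\Psi(W)$ for every unitary $U$.*

*(b) Suppose that the rows of $W$ sum to zero and that $2k\le N-1$. Let $\overline\Psi$ be the average of $\Psi(\rho(s)W)$ over $s\in Q$, where $\rho$ is the right regular representation. Then*

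$$\|\Psi(W)-\overline\Psi\|^2\ge\frac{\|W\|^2}{2k}.$$

**Proof** Away from zero, the derivative of $\Psi$ in a direction $Z$ is a sum of three terms, each of norm at most $\|Z\|$. The map is continuous at zero, and the invariance is immediate. This proves (a).

Both $\Psi(W)$ and $\overline\Psi$ are positive semidefinite with trace $\|W\|$. The first has rank at most $k$, so $\|\Psi(W)\|^2\ge\|W\|^2/k$.

The second commutes with $\rho$ and annihilates the constant vectors. By (F4), each of its nonzero eigenvalues has multiplicity at least $N-1$. Hence $\|\overline\Psi\|^2\le\|W\|^2/(N-1)$.

Averaging over conjugation by $\rho$ is an orthogonal projection. Therefore $\|\Psi(W)-\overline\Psi\|^2=\|\Psi(W)\|^2-\|\overline\Psi\|^2$, and (b) follows. ■

## E PROOF OF THE MAIN THEOREMS

**Proof of Theorem A.2** Let $|\Gamma|\le m$. The orbits of the tokens span a finite-dimensional space, and the standard bound on Gaussian maxima gives (C.1) with $\omega=\sqrt{2\log(2m)}$.

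For the lower bounds, take the largest admissible $q$ in Theorem D.1 with $c'q^2\le\log m$, so that $q\asymp\sqrt{\log m}$. Bounded values of $m$ are covered by $\Lambda_{\mathbb T}(m)\ge1$.

*Case 1.* The upper bound is Theorem C.1(1), with $\mathbb T$ acting trivially. For the lower bound, compose any encoder for $\mathbb T$ with the encoder of Theorem C.1(1) for the finite group $\mathbb T$ itself. This gives an encoder for the trivial group, and multiplies the loss by at most $200\sqrt{2\log(2|\mathbb T|)}$. The last claim of Theorem D.1 now applies.

*Case 2.* By (F2), the orders of the elements of $\mathbb T$ are not bounded. The upper bound follows from Theorem C.1(2) and Lemma C.3(b). A solvable subgroup of finite index contains a normal one of finite index, so Theorem D.1 gives the lower bound.

*Case 3.* By (F2), $\mathbb T$ contains a free subgroup $\mathbb F$ of rank $m$. Let $\mathbb F$ act on the token space through a surjection onto $\Gamma$. Append a large fixed coordinate to the tokens, so that $d_\Gamma(x,z)^2\le\|x\|^2+\|z\|^2$ for all $x,z\in X$.

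Induce this representation to $\mathbb T$, viewed as a discrete group, and place each token in the summand belonging to the coset $\mathbb F$. Every element outside $\mathbb F$ carries that summand to an orthogonal one. Hence

$$d_{\mathbb T}(\Phi x,\Phi z)^2=\min\big\{d_\Gamma(x,z)^2,\ \|x\|^2+\|z\|^2\big\}=d_\Gamma(x,z)^2.$$

The loss is therefore $1$. ■

**Proof of Theorem A.3** The upper bound follows from Theorem C.1(2) and Lemma C.3(a). All three groups are solvable and the action (B.1) is orthogonal, so Theorem D.1 gives the lower bound. ■

## REFERENCES

[1] *Invariant Attention: Provable Clustering Under Transformations.* Manuscript; see Appendices A, B and E, and footnote 4.

[2] S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geometry & Topology*, 2018.

[3] J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer. Group-invariant max filtering. *Foundations of Computational Mathematics*, 2025.

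[4] B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose. Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.

[5] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 2006.

[6] V. Zolotov. Finite flat spaces. *Mathematika*, 2019.

[7] A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure*, 2018. arXiv:1509.08677.

[8] T. Kasami. A Gilbert–Varshamov bound for quasi-cyclic codes of rate 1/2. *IEEE Transactions on Information Theory*, 1974.

[9] W. T. Gowers. Quasirandom groups. *Combinatorics, Probability and Computing*, 2008.

[10] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 1986.

[11] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

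[12] J. Tits. Free subgroups in linear groups. *Journal of Algebra*, 1972.

[13] B. Bekka, P. de la Harpe and A. Valette. *Kazhdan's Property (T).* Cambridge University Press, 2008.
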